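# Compactness Is Not Sufficient for Distribution-Free Sup-Norm Stability of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical Risk Minimization (ERM) over a compact hypothesis space is usually expected to be well-posed. Mukherjee, Niyogi, Poggio and Rifkin showed that least squares over a compact convex set of continuous functions is stable in the sup norm under deletion of an example, provided the measure is regular. We drop this proviso and let the learner choose any $\varepsilon_n$-minimizer. For the square loss with bounded labels we obtain two results. (a) Every compact convex space admits a distribution-free stable choice *if and only if* $\liminf n\varepsilon_n>0$. Over realizable distributions the condition is $\liminf n^2\varepsilon_n>0$. Below the first threshold, one space and one fixed distribution defeat every choice. (b) On the unit ball of the Gaussian kernel space in dimension at least two, and on a general family of infinitely smooth spaces, *no* choice of exact minimizers is distribution-free stable. For each $n\ge10$ there is a noiseless distribution on which one deletion moves the solution, with probability $1-\delta$, by an amount that does not depend on $n$.

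## 1 Introduction

A learning algorithm is well-posed if a small change in the training set causes a small change in the solution. The classical way to obtain well-posedness is to restrict the solution to a compact set. In learning, this leads to ERM over a compact subset $\mathcal H$ of $C(X)$. The standard example is a ball in a reproducing kernel Hilbert space (RKHS), where the method is called Ivanov regularization.

Mukherjee, Niyogi, Poggio and Rifkin [6] related consistency of ERM to $\mathrm{CV}_{loo}$ stability, a distribution-free condition that compares two solutions at the deleted example. They asked whether a stronger condition plays the same role for compactness. Their candidate was $(\beta,\delta)$-hypothesis stability, adapted from Kutin and Niyogi [5], which compares the two solutions at every point. Theorem 5.2 of [6] states that ERM with the square loss has this property when $\mathcal H$ is compact and convex and the measure is regular. Regularity is used to give every small ball in $X$ a definite mass.

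How much of this survives for arbitrary measures? When the data leave part of $X$ unexplored there may be many minimizers, and a perverse choice among them is obviously unstable. The real question is whether *some* choice, such as the minimizer of least norm, is stable.

Earlier results do not decide this. For finite classes with several risk minimizers, ERM jumps with probability of order $n^{-1/2}$ [5, 9], which still tends to zero. Caponnetto and Rakhlin [3] proved stability of almost minimizers over Donsker classes, and Kur, Putterman and Rakhlin [4] treated convex classes beyond the Donsker case. Both work in the $L_2$ norm of the data distribution. Bousquet and Elisseeff [2] proved sup-norm stability of Tikhonov regularization, which minimizes the empirical error only approximately. For kernel interpolation, Rangamani, Rosasco and Poggio [8] bounded the effect of a deletion in terms of the condition number of the kernel matrix.

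We show that in general no choice is stable, and we find exactly how much accuracy must be given up to make a stable choice possible. Three features of the answer deserve mention.

1. Over all compact convex spaces, the critical accuracy is $1/n$ for arbitrary distributions and $1/n^2$ for realizable ones. The equivalence theorem of [6] is proved under the assumption $n\varepsilon_n\to0$. For every such sequence, its stability condition cannot be upgraded to the sup norm, even for compact convex spaces.

2. For sufficiently accurate minimization, the failure occurs in standard spaces. These include balls for the Gaussian and inverse multiquadric kernels in dimension at least two, with noiseless labels and distributions that depend on $n$.

3. The lower bounds apply to every selection rule. The full sample forces a feature of the solution that cannot be predicted once one example is removed.

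Several ideas are borrowed. The last point is the principle of Shamir's secret sharing [11]. Linear functions over finite fields, at sample sizes near their dimension, were used as an unstable learning problem by Nachum, Urbanke and Weinberger [7]. Our upper bound refines the convexity argument of [2]. The reduction of interpolation at coalescing points to polynomial interpolation is familiar from de Boor and Ron [1] and Schaback [10].

Section 2 fixes the definitions. Section 3 proves the two lower bounds and the matching upper bound. Section 4 treats smooth spaces, and Section 5 discusses what remains open.

## 2 Background: almost minimizers and stability

### 2.1 The learning problem

Let $X\subset\mathbb R^k$ be compact, $Y=[-1,1]$ and $Z=X\times Y$. A hypothesis space $\mathcal H$ is a nonempty set of continuous functions from $X$ to $Y$. Compactness refers to the sup norm. The loss is $V(f,z)=(f(x)-y)^2$. The training set $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mu$ on $Z$, and

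$$I_S[f]=\frac1n\sum_{i=1}^nV(f,z_i),\qquad I[f]=\mathbb E_zV(f,z).$$

We write $S^i$ for $S$ with $z_i$ deleted, and $S^{i,z}$ for $S$ with $z_i$ replaced by an independent example $z$. The distribution is *realizable* if $y=f^*(x)$ almost surely for some target $f^*\in\mathcal H$.

**Definition 2.1** *Let $\varepsilon=(\varepsilon_n)$ be a nonnegative sequence. An $\varepsilon$-ERM is a measurable symmetric map $S\mapsto f_S\in\mathcal H$ such that $I_S[f_S]\le\inf_{f\in\mathcal H}I_S[f]+\varepsilon_n$ whenever $|S|=n$. It is exact if $\varepsilon=0$.*

### 2.2 Stability in the sup norm

**Definition 2.2** *A learning map is stable over a family $\mathcal M$ of distributions if for every $\beta>0$*

$$\lim_{n\to\infty}\ \sup_{\mu\in\mathcal M}\ \mathbb P_S\{\|f_S-f_{S^i}\|_\infty>\beta\}=0.$$

By symmetry, the index $i$ is irrelevant. For functions with values in $Y$,

$$2\|f-f'\|_\infty\le\sup_{z\in Z}|V(f,z)-V(f',z)|\le4\|f-f'\|_\infty .$$

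Definition 2.2 is therefore the $(\beta,\delta)$-hypothesis stability of [6, Equation (14)], required uniformly over $\mathcal M$.

Our lower bounds also hold for randomized maps. One runs each proof for a fixed random seed and averages over the seed before selecting a target.

## 3 Accuracy and stability on compact convex spaces

### 3.1 Preliminaries

Both examples in this section have $X=[0,1]$. Identify $\Omega=\{0,1\}^{\mathbb N}$ with the middle-thirds Cantor set scaled to $[0,1/2]$, and let $\rho$ be the measure on $\Omega$ with independent fair digits. We define continuous functions on $\Omega\cup\{1\}$ and extend them linearly across the gaps. This extension is a linear isometry.

Put $a_j=4^{-j}$ for $j\ge1$. In each example, $\mathcal H$ is the closed convex hull of a set $G=\bigcup_jG_j$. Each $G_j$ is finite, and its members satisfy $|f|\le a_j$ on $\Omega$ and $f(1)=\pm1$. Every member of $G_j$ is thus within $a_j$ of one of two fixed functions. Hence $G$ is totally bounded, and $\mathcal H$ is compact.

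The following lemma shows how an accurate minimizer can be forced to take a particular value at the point $1$.

**Lemma 3.1** *Let $S$ have labels $y_i=\chi_i(A+t)$, where $\chi_i=\pm1$, $A>0$ and $t\ge0$. Suppose that $g\in G$ satisfies $g(x_i)=\chi_iA$ for all $i$, and that for some $a>0$ every other $f\in G$ satisfies*

$$D(f):=\sum_{i=1}^n\big(A-\chi_if(x_i)\big)\ge a .$$

*Then every $f\in\mathcal H$ with $|f(1)-g(1)|\ge1/2$ satisfies*

$$I_S[f]\ge I_S[g]+\frac{ta}{2n}+\frac{a^2}{16n^2}.$$

PROOF: The inequality $D(f)\ge\frac a2|f(1)-g(1)|$ holds on $G$. It defines a closed convex set, so it holds on $\mathcal H$. For the function in question this gives $D(f)\ge a/4$. By Jensen's inequality,

$$I_S[f]=\frac1n\sum_i\big(t+A-\chi_if(x_i)\big)^2\ge\Big(t+\frac a{4n}\Big)^2,$$

while $I_S[g]=t^2$. □

### 3.2 Accuracy $o(1/n)$ can rule out stability for a fixed distribution

**Theorem 3.1** *Let $\mu$ be the distribution with $x\sim\rho$ and $y=1$. If $\liminf n\varepsilon_n=0$, there is a compact convex $\mathcal H\subset C[0,1]$ on which every $\varepsilon$-ERM satisfies*

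$$\limsup_{n\to\infty}\mathbb P_S\{\|f_S-f_{S^i}\|_\infty>1/2\}\ge1/2 .$$

*The same holds with $S^{i,z}$ in place of $S^i$.*

PROOF: We construct the sets $G_j$ inductively, so that all their members have negative mean under $\rho$. Given $G_1,\dots,G_{j-1}$, choose $n_j\ge2$, larger than the earlier choices, such that

1. $\varepsilon_{n_j}<a_j/(4n_j)$;
2. with probability at least $1-1/j$, a sample of size $n_j$ has $\sum_if(x_i)\le0$ for all $f\in G_1\cup\dots\cup G_{j-1}$.

This is possible by the hypothesis on $\varepsilon$ and the law of large numbers.

Partition $\Omega$ according to its first $l_j$ digits, where $2^{l_j}\ge8jn_j^2$. For each set $T$ of $n_j$ cells, define

$$g_T=a_j\big(\mathbf 1_{\cup T}-\tfrac14\big)\ \text{ on }\Omega,\qquad g_T(1)=(-1)^{\#\{\text{cells of }T\text{ with first digit }1\}}.$$

Let $G_j$ consist of these functions. Their means are negative because $\rho(\cup T)\le1/8$.

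Now take $n=n_j$. With probability at least $1-2/j$, the event in item 2 occurs and the inputs fall in $n$ distinct cells. On this event, let $T$ be the set of occupied cells. We apply Lemma 3.1 with

$$g=g_T,\qquad a=a_j,\qquad A=3a/4,\qquad \chi_i=1,\qquad t=1-A\ge1/2 .$$

Its hypothesis holds for each $f\in G$ other than $g_T$:

- If $f\in G_j$, every term of $D(f)$ is nonnegative and at least one equals $a$.
- If $f\in G_{j'}$ with $j'>j$, then $f\le a/4$ on $\Omega$, so $D(f)\ge na/2\ge a$.
- If $f\in G_{j'}$ with $j'<j$, then $D(f)\ge nA\ge a$.

The lemma and item 1 give $|f_S(1)-\pi(S)|<1/2$, where $\pi(S)$ is $-1$ raised to the sum of the first digits of the inputs.

Unconditionally, $\pi(S)$ is a fair sign independent of $S^i$. Hence $\pi(S)f_{S^i}(1)\le0$ with probability at least $1/2$. It follows that $|f_S(1)-f_{S^i}(1)|>1/2$ with probability at least $1/2-2/j$. The sign $\pi(S)$ is also independent of $S^{i,z}$, which gives the last statement. □

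### 3.3 Accuracy $o(1/n^2)$ can rule out stability in the realizable setting

**Theorem 3.2** *If $\liminf n^2\varepsilon_n=0$, there is a compact convex $\mathcal H\subset C[0,1]$ on which every $\varepsilon$-ERM satisfies*

$$\limsup_{n\to\infty}\ \sup_{\mu\text{ realizable}}\ \mathbb P_S\{\|f_S-f_{S^i}\|_\infty>1/2\}\ge1/16 .$$

PROOF: Choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}<a_j^2/(16n_j^2)$. Let $\Omega_j$ consist of the sequences whose first $1$ is in position $j$. For $x\in\Omega_j$, let $\xi(x)\in\mathbb F_2^{n_j}$ be the next $n_j$ digits. The set $G_j$ consists of the functions $g_w$, $w\in\mathbb F_2^{n_j}$, given by

$$g_w(x)=a_j(-1)^{w\cdot\xi(x)}\ \text{ on }\Omega_j,\qquad g_w=0\ \text{ on }\Omega\setminus\Omega_j,\qquad g_w(1)=(-1)^{w_1}.$$

Take $n=n_j$. Draw $w$ uniformly, draw the inputs from $\rho$ conditioned on $\Omega_j$, and label them by $g_w$. Write $\xi_i=\xi(x_i)$, and let $e_1$ be the first unit vector. Let $E$ be the event that $\xi_1,\dots,\xi_n$ form a basis and that $e_1$ is not in the span of $\xi_1,\dots,\xi_{n-1}$.

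The vectors form a basis with probability $\prod_{l=1}^n(1-2^{-l})>1/4$. Given this, the coordinate vector of $e_1$ in that basis is uniform among the nonzero vectors, so its last entry is $1$ with probability greater than $1/2$. Thus $\mathbb P(E)>1/8$.

On $E$, apply Lemma 3.1 with $g=g_w$, $A=a=a_j$ and $t=0$. Any other member of $G_j$ disagrees with $g_w$ at some input, so it has $D\ge2a$. Members of the other sets $G_{j'}$ have $D=na$. Therefore

$$|f_S(1)-(-1)^{w_1}|<1/2 .$$

For fixed inputs in $E$, there is a vector $v$ with $v_1=1$ and $v\cdot\xi_i=0$ for all $i<n$. The bijection $w\mapsto w+v$ preserves $S^n$ and flips $w_1$. So $(-1)^{w_1}f_{S^n}(1)\le0$ for at least half of all $w$.

Consequently $|f_S(1)-f_{S^n}(1)|>1/2$ with probability greater than $1/16$ on average over $w$, and hence for some $w$. □

### 3.4 Both bounds are attained

Let $(q_l)$ be a dense sequence in $X$, and put

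$$\langle f,f'\rangle=\sum_{l\ge1}2^{-l}f(q_l)f'(q_l),\qquad Q(f)=\langle f,f\rangle .$$

This is a continuous inner product on $C(X)$, and $Q\le1$ on $\mathcal H$.

**Theorem 3.3** *Let $\mathcal H$ be compact and convex, $c>0$, $p\in\{1,2\}$ and $\lambda_n=cn^{1-p}$. Let $f_S$ minimize $nI_S[f]+\lambda_nQ(f)$ over $\mathcal H$. This is an $\varepsilon$-ERM with $\varepsilon_n=cn^{-p}$. It is stable over all distributions if $p=1$, and over all realizable distributions if $p=2$.*

PROOF: The minimizer exists by compactness and is unique by strict convexity. It is therefore symmetric and continuous in $S$. Its accuracy is at most $\lambda_n/n$ because $0\le Q\le1$.

Put $\Delta_i=f_S-f_{S^i}$. The optimality conditions for the two minimizers give

$$\sum_j(f_S(x_j)-y_j)\Delta_i(x_j)+\lambda_n\langle f_S,\Delta_i\rangle\le0,$$

$$\sum_{j\ne i}(f_{S^i}(x_j)-y_j)\Delta_i(x_j)+\lambda_{n-1}\langle f_{S^i},\Delta_i\rangle\ge0 .$$

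Subtracting, and using $|\langle f_{S^i},\Delta_i\rangle|\le2$, we obtain

$$\sum_{j\ne i}\Delta_i(x_j)^2+\lambda_nQ(\Delta_i)\le|f_S(x_i)-y_i|\,|\Delta_i(x_i)|+2(\lambda_{n-1}-\lambda_n).\tag{1}$$

We first show that

$$r_n:=\sup_{|S|=n}\frac1n\sum_i\Delta_i(x_i)^2\longrightarrow0 .$$

The right side of (1) is at most $4+2c$. Fix $\eta>0$ and an integer $L\ge1$. By equicontinuity, $X$ can be partitioned into finitely many pieces, say $C$, on each of which every $f\in\mathcal H$ varies by at most $\eta$. If the piece containing $x_i$ contains at least $L$ other inputs, counted with multiplicity, then (1) gives

$$|\Delta_i(x_i)|\le2\eta+\sqrt{(4+2c)/L}.$$

At most $CL$ indices fail this condition, and for them $|\Delta_i(x_i)|\le2$. Letting $n\to\infty$, and then $L\to\infty$ and $\eta\to0$, proves that $r_n\to0$.

Now average (1) over $i$. The Cauchy–Schwarz inequality and the bound $\lambda_{n-1}-\lambda_n\le\lambda_n/(n-1)$ yield

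$$\frac1n\sum_iQ(\Delta_i)\le\frac{\sqrt{I_S[f_S]}}{\lambda_n}\sqrt{r_n}+\frac2{n-1}.\tag{2}$$

If $p=1$, the factor multiplying $\sqrt{r_n}$ is at most $2/c$. If $p=2$ and the distribution is realizable, then $I_S[f_S]\le c/n^2$, and the factor is at most $c^{-1/2}$. In both cases $\mathbb E\,Q(\Delta_i)\to0$ uniformly over the family of distributions.

Finally, for each $\beta>0$, compactness shows that $Q$ is bounded away from zero on $\{f\in\mathcal H-\mathcal H:\|f\|_\infty\ge\beta\}$. Markov's inequality completes the proof. □

### 3.5 Main result

**Theorem 3.4** *Let $\varepsilon$ be a nonnegative sequence. The following are equivalent:*

*a) $\liminf n\varepsilon_n>0$;*

*b) every compact convex hypothesis space has an $\varepsilon$-ERM that is stable over all distributions;*

*c) for every compact convex hypothesis space and every distribution $\mu$, some $\varepsilon$-ERM, possibly depending on $\mu$, is stable for $\mu$.*

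*The following are also equivalent:*

*a′) $\liminf n^2\varepsilon_n>0$;*

*b′) every compact convex hypothesis space has an $\varepsilon$-ERM that is stable over all realizable distributions.*

PROOF: Theorem 3.3 shows that (a) implies (b) and that (a′) implies (b′). For the finitely many $n$ with $\varepsilon_n<cn^{-p}$, we use the exact minimizer of least $Q$. Clearly (b) implies (c). Theorem 3.1 shows that (c) implies (a), and Theorem 3.2 shows that (b′) implies (a′). □

REMARKS:

1. The two thresholds are the ends of a scale. For $0\le\alpha\le1$, consider at sample size $n$ the distributions with $\inf_{\mathcal H}I\le n^{-2\alpha}$. The condition then becomes $\liminf n^{1+\alpha}\varepsilon_n>0$. For necessity, repeat the proof of Theorem 3.2 with labels $(a_j+t)(-1)^{w\cdot\xi(x)}$, where $t=n_j^{-\alpha}/2$ and $\varepsilon_{n_j}<ta_j/(2n_j)$. For sufficiency, take $p=1+\alpha$ in (2) and use $\mathbb E\,I_S[f_S]\le(1+c)n^{-2\alpha}$.

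2. No fixed realizable distribution can witness Theorem 3.2. Let $f_S$ be the exact minimizer of least $Q$. On realizable data, $f_{S^n}$ is the projection of $0$ onto a convex set containing $f_S$, so $Q(f_S-f_{S^n})\le Q(f_S)-Q(f_{S^n})$. For fixed $\mu$, the expectations of the right side telescope and sum to at most $1$.

3. The jumps above occur outside the support of the inputs. This is immaterial for the distribution-free statements. Mixing in the uniform measure on $X$ with weight $n^{-2}$ gives full support and changes the probabilities by $O(1/n)$.

## 4 Smooth hypothesis spaces have no distribution-free stable ERM

The spaces of Section 3 were built for the purpose. We now show that exact minimization also fails on the usual smooth spaces.

### 4.1 Smooth spaces

In this section $k\ge2$, and the origin is an interior point of $X$.

**Definition 4.1** *A convex hypothesis space with $\mathcal H=-\mathcal H$ is smooth if*

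*(i) for some closed ball $U\subset X$ about $0$, it is bounded in $C^r(U)$ for every $r$;*

*(ii) there is a function $g$ with $g(0)\ne0$ such that, for every polynomial $P$, some positive multiple of $gP$ belongs to $\mathcal H$.*

Shrinking $U$ if necessary, we assume that $g$ has no zero on $U$.

The main examples come from kernels

$$K(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}\psi(\omega)\,d\omega,$$

where $\psi$ is an even probability density that has all its moments and is bounded away from zero on some open set. The unit ball of the RKHS consists of the real functions $\int e^{\mathrm i\omega\cdot x}\phi(\omega)\,d\omega$ with $\int|\phi|^2/\psi\le1$. Its restriction to $X$ is compact and satisfies (i) by Cauchy–Schwarz.

For (ii), let $g$ correspond to a nonnegative even smooth bump $\phi$ supported where $\psi$ is bounded below. Multiplying $g$ by a polynomial only differentiates $\phi$. The Gaussian and inverse multiquadric kernels are of this type. Balls of other radii are covered by rescaling the labels.

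The argument runs as follows. We place the inputs near a small, slightly deformed circle, and track two third-order Taylor coefficients of the target. At a critical sample size the data determine one linear combination of them and conceal the other. Replacing a single example rotates the determined combination by a random angle.

### 4.2 Interpolation near a small circle

Fix an integer $m\ge4$ and a number $\Lambda\ge1$, and put $N=2m+2$. Let $w\in\mathbb C$ denote the first two coordinates of $x$. The space

$$\mathcal P=\Big\{\sum_{l=0}^m\operatorname{Re}(c_lw^l):c_l\in\mathbb C\Big\}$$

has real dimension $2m+1$. For $f\in2\mathcal H$, let $a_{pq}$ be the Taylor coefficient of $w^p\bar w^q$ at $0$ of the restriction of $f/g$ to the $w$-plane. Define

$$\sigma(f)=2a_{21},\qquad\tau(f)=2a_{m+1,0}.$$

For small $h>0$, we say that $x$ *lies at angle* $\theta$ if it is within distance $h^{m+2}$ of the point

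$$\big(h^2+2\Lambda h^m\cos m\theta\big)^{1/2}e^{\mathrm i\theta}$$

of the $w$-plane. All asymptotic notation below refers to $h\to0$ with $\mathcal H$, $m$ and $\Lambda$ fixed. Such a point has $w=he^{\mathrm i\theta}(1+O(h^{m-2}))$. Since $2m-2\ge m+2$, it satisfies

$$|w|^2=h^2+2\Lambda\operatorname{Re}w^m+O(h^{m+2}).\tag{3}$$

**Lemma 4.1** *At all such points, for every $s\in\mathbb C$,*

$$|w|^2\operatorname{Re}(sw)=h^2\operatorname{Re}(sw+\Lambda\bar sw^{m-1})+\Lambda\operatorname{Re}(sw^{m+1})+O(|s|h^{m+2}).\tag{4}$$

*Moreover, for each $f\in2\mathcal H$ and each small $h$, there is $v\in\mathcal P$ such that at all such points, uniformly in $f$,*

$$\frac{f(x)}{g(x)}=v(w)+\operatorname{Re}\big[(\Lambda\sigma(f)+\tau(f))w^{m+1}\big]+O(h^{m+2}).\tag{5}$$

PROOF: Equation (4) follows from (3), the estimate $|w|^2=h^2+O(h^m)$, and the identity

$$2\operatorname{Re}(w^m)\operatorname{Re}(sw)=\operatorname{Re}(sw^{m+1})+|w|^2\operatorname{Re}(\bar sw^{m-1}).$$

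For (5), note that the coordinates of $x$ outside the $w$-plane are $O(h^{m+2})$. By Taylor's theorem, $f/g$ is, up to $O(h^{m+2})$, a sum of terms $|w|^{2q}\operatorname{Re}(cw^l)$ with $2q+l\le m+1$ and bounded coefficients. There are four cases.

- Terms with $q=0$ lie in $\mathcal P$, except for $\operatorname{Re}(\tau(f)w^{m+1})$.
- The term with $(q,l)=(1,0)$ lies in $\mathcal P$ up to the permitted error, by (3).
- The term with $(q,l)=(1,1)$ is given by (4) with $s=\sigma(f)$.
- Every other term has $q\ge1$ and $2q+l\ge4$. It differs from $h^{2q}\operatorname{Re}(cw^l)\in\mathcal P$ by $O(h^{2q+l+m-2})=O(h^{m+2})$. □

The next lemma identifies what $N$ examples determine and what they conceal.

**Lemma 4.2** *Let $x_1,\dots,x_N$ lie at angles $\theta_1,\dots,\theta_N\in[0,2\pi]$ whose pairwise distances on the circle are at least $d>0$. Put $u=\exp(-\frac{\mathrm i}2\sum_j\theta_j)$. For fixed $d$, the following hold uniformly over all these choices.*

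*(a) If $f\in2\mathcal H$ and $|f(x_j)|\le h^{m+2}$ for all $j$, then $\operatorname{Im}\big[(\Lambda\sigma(f)+\tau(f))\bar u\big]=o(1)$, uniformly in $f$.*

*(b) There are $s'=u+o(1)$ and $v'\in\mathcal P$ with coefficients $o(1)$ such that $|w|^2\operatorname{Re}(s'w)+v'(w)$ vanishes at every $x_j$.*

PROOF: Define a real linear map $E_0:\mathcal P\times\mathbb C\to\mathbb R^N$ by

$$E_0(v,\kappa)=\Big(v(e^{\mathrm i\theta_j})+\operatorname{Re}(\kappa e^{\mathrm i(m+1)\theta_j})\Big)_{j\le N}.$$

Its domain is the space of real trigonometric polynomials of degree at most $m+1$, which has dimension $N+1$. A nonzero such polynomial has at most $N$ zeros, so the kernel has dimension exactly one. It is spanned by

$$\prod_{j=1}^N\sin\frac{\theta-\theta_j}2 .$$

The coefficient of $e^{\mathrm i(m+1)\theta}$ in this product is $(2\mathrm i)^{-N}u$, a nonzero real multiple of $u$. Thus the kernel is spanned by a vector $(v_0,u)$, and $E_0$ is invertible on the complement $W=\mathcal P\times\mathbb R\,\mathrm iu$.

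By compactness of the set of admissible angles, $v_0$ and the inverse are uniformly bounded. Hence any linear map $E=E_0+o(1)$ has a bounded inverse on $W$, and its kernel contains a vector

$$(v_0,u)+e,\qquad e\in W,\quad e=o(1).\tag{6}$$

For (a), define $E$ like $E_0$, with $w_j/h$ in place of $e^{\mathrm i\theta_j}$. Put $\kappa=\Lambda\sigma(f)+\tau(f)$, which is bounded. Dividing (5) by $h^{m+1}$ gives some $\tilde v\in\mathcal P$ with $E(\tilde v,\kappa)=O(h)$. Write

$$(\tilde v,\kappa)=\operatorname{Re}(\kappa\bar u)\big((v_0,u)+e\big)+e',\qquad e'\in W .$$

Then $Ee'=O(h)$, so $e'=O(h)$. Comparing the components along $\mathrm iu$ gives $\operatorname{Im}(\kappa\bar u)=o(1)$.

For (b), associate with $(v,\kappa)$ the polynomial

$$P(x)=|w|^2\operatorname{Re}(\kappa w)-h^2\operatorname{Re}(\kappa w+\Lambda\bar\kappa w^{m-1})+\Lambda h^{m+1}v(w/h).$$

By (4), the linear map $(v,\kappa)\mapsto(P(x_j)/\Lambda h^{m+1})_{j\le N}$ is $E_0+o(1)$. Take its kernel vector (6). The corresponding $P$ vanishes at every $x_j$ and has $\kappa=u+o(1)$. Its last two terms lie in $\mathcal P$ and have coefficients $O(h)$, because $v$ is bounded and has degree at most $m$. □

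### 4.3 Main result for smooth spaces

**Theorem 4.1** *Let $k\ge2$, let $\mathcal H$ be smooth, and let $0<\delta<1$. There is $\beta=\beta(\mathcal H,\delta)>0$ with the following property. For every $n\ge10$ there are $\varepsilon_n>0$ and an input distribution $\rho_n$, with density bounded away from zero on $X$, such that for every $\varepsilon$-ERM some target $f^*\in\mathcal H$ gives*

$$\mathbb P_S\{\|f_S-f_{S^i}\|_\infty>\beta\}\ge1-\delta$$

*when $x\sim\rho_n$ and $y=f^*(x)$. For even $n$, the same statement holds with $S^{i,z}$ in place of $S^i$. In particular, no exact ERM on $\mathcal H$ is stable over the realizable distributions.*

PROOF: *The constants.* By (ii) and convexity, there is $b>0$ such that $2g|w|^2\operatorname{Re}(sw)\in\mathcal H$ for all $s$ in the disc $D=\{|s|\le b\}$. Put $\eta=b\delta^2/80$.

The set $2\mathcal H$ is bounded in $C^4(U)$. By the Arzelà–Ascoli theorem, any sequence in it that tends to zero uniformly also tends to zero in $C^3(U)$. Hence there is $\beta>0$ such that

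$$f\in2\mathcal H,\quad|\sigma(f)|>\eta\quad\Longrightarrow\quad\|f\|_\infty>\beta.\tag{7}$$

None of $b$, $\eta$ and $\beta$ depends on $n$.

Given $n\ge10$, choose $m\ge4$ with $n\in\{N,N+1\}$. Choose $\Lambda\ge1$ so that $|\tau|\le\eta\Lambda$ on $2\mathcal H$. We set $\varepsilon_n=h^{2m+4}/n$, where $h$ will be taken small, independently of the learning map.

*The targets and the inputs.* Let $B$ be a Euclidean ball about $0$ in $\mathcal P$ such that $2gv\in\mathcal H$ for $v\in B$. Draw $(s,v)$ uniformly from $D\times B$, and put

$$f^*=g\cdot\big(|w|^2\operatorname{Re}(sw)+v\big).$$

Then $f^*\in\mathcal H$ and $\sigma(f^*)=s$.

To draw from $\rho_n$, with probability $\delta/(4N+4)$ choose $x$ uniformly in $X$. Otherwise choose a uniform angle, and then choose $x$ uniformly among the points at that angle.

Draw $N+1$ inputs, label them by $f^*$, and let $S$ consist of the first $n$ examples. Call the inputs *good* if all are of the second kind, their angles are separated by at least $d$, and

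$$\Big|\sin\frac{\theta_N-\theta_{N+1}}2\Big|\ge\frac\delta4 .$$

For small enough $d=d(N,\delta)$, each requirement fails with probability at most $\delta/4$. For the rest of the proof we fix good inputs.

Let $f'$ be $f_{S^N}$ or, if $n=N$, either $f_{S^N}$ or $f_{S^{N,z_{N+1}}}$. In every case $f'$ is a function of $z_1,\dots,z_{N-1},z_{N+1}$. Let $u$ be the phase of Lemma 4.2 for $x_1,\dots,x_N$, and let $u'$ be the phase for $x_1,\dots,x_{N-1},x_{N+1}$. Goodness gives $|\operatorname{Im}(u'\bar u)|\ge\delta/4$.

*What $f_S$ must reproduce.* Since $I_S[f^*]=0$, we have $|f_S(x_j)-f^*(x_j)|\le h^{m+2}$ for $j\le N$. Apply Lemma 4.2(a) to $f_S-f^*$ and divide by $\Lambda$. For small $h$ this gives

$$\big|\operatorname{Im}\big((\sigma(f_S)-s)\bar u\big)\big|\le2\eta.\tag{8}$$

*What $f'$ cannot predict.* Apply Lemma 4.2(b) to $x_1,\dots,x_{N-1},x_{N+1}$. It gives a direction $\zeta=(s',v')=(u',0)+o(1)$ along which $(s,v)$ can move without changing any of these labels. Thus $f'$ is constant on each segment of $D\times B$ parallel to $\zeta$. For small $h$ we have $|\operatorname{Im}(s'\bar u)|\ge\delta/5$.

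Consider the set

$$A=\Big\{(s,v)\in D\times B:\big|\operatorname{Im}\big((\sigma(f')-s)\bar u\big)\big|\le3\eta\Big\}.$$

It meets each line parallel to $\zeta$ in a set of length at most $30\eta|\zeta|/\delta$. Here $|\zeta|=1+o(1)$, and the projection of $D\times B$ onto $\zeta^\perp$ has volume $(2b+o(1))\operatorname{vol}(B)$. By Fubini's theorem, for small $h$,

$$\frac{\operatorname{vol}(A)}{\operatorname{vol}(D\times B)}\le\frac{60\eta}{\pi b\delta}\,(1+o(1))\le\frac{20\eta}{b\delta}=\frac\delta4 .$$

*Conclusion.* Outside $A$, inequality (8) gives $|\sigma(f_S-f')|>\eta$, and then (7) gives $\|f_S-f'\|_\infty>\beta$. All estimates are uniform over good inputs, so a single $h$ suffices. The total failure probability, averaged over $f^*$, is at most $\delta$. It is therefore at most $\delta$ for some $f^*$. By symmetry, the index $N$ may be replaced by any $i$. □

REMARKS:

1. The condition $k\ge2$ cannot be dropped. For $K(x,x')=e^{-(x-x')^2/2}$ on $[0,1]$, functions in the unit ball satisfy $|f^{(l)}|\le\sqrt{2^l\,l!}$. By the interpolation remainder formula, two of them that agree at $l$ points differ by at most $2\sqrt{2^l/l!}$. This covers every deletion when $S$ has more than $l$ distinct inputs. Otherwise at most $l$ deletions change the set of inputs. Hence the interpolant of least norm is stable over realizable distributions.

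2. Enlarging the space can restore stability. The unit ball for $e^{-|x-x'|^2/2}$ is contained in the space of all $1$-Lipschitz functions from $X$ to $Y$, which satisfies (ii) but not (i). On realizable data for this larger space, $f_S(x)=\max\{-1,\max_j(y_j-|x-x_j|)\}$ is an exact minimizer, and $\|f_S-f_{S^i}\|_\infty\le2\min_{j\ne i}|x_i-x_j|$. The number of indices for which the last quantity exceeds a given $\beta$ is bounded independently of $S$.

## 5 Discussion

The results bear on both of the subjects that [6] set out to connect.

- *Learning theory.* Compact spaces are uniform Glivenko–Cantelli, so ERM on our compact examples is consistent, and by [6] it is $\mathrm{CV}_{loo}$ stable when $n\varepsilon_n\to0$. Theorem 3.1 shows that the regularity assumption in [6, Theorem 5.2] cannot be removed by any rule for selecting almost minimizers of that accuracy, even a rule that knows the distribution.

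- *Inverse problems.* Compactness gives a continuous inverse for a continuous injective operator, but evaluation at the sample points is in general not injective. Theorem 4.1 shows that a selection rule cannot always compensate. For the Gaussian kernel in dimension at least two, Tikhonov regularization with a fixed parameter is uniformly stable [2], whereas exact Ivanov regularization has no distribution-free stable version.

We close with three open questions.

1. The accuracy $\varepsilon_n$ in Theorem 4.1 comes from a limiting argument, and we have not estimated it. What is the critical accuracy for the Gaussian kernel?

2. The thresholds of Theorem 3.4 are worst cases over all compact convex spaces. What are the thresholds when only RKHS balls are allowed?

3. Which compact convex spaces admit an exact ERM that is stable over all distributions? The second remark after Theorem 4.1 shows that, already in the realizable setting, this property does not pass from a space to its compact convex subsets.
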